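# A Short Proof of the Three-Point Bound for Sparse Randomized Partition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse randomized partition trees save space by splitting data along sparse Gaussian directions after a randomized Walsh-Hadamard transform. The main theorem of Sinha and Keivani bounds the probability that such a projection places a far point between a query and a nearer point. Its proof uses an exact arcsine formula with two branches and a case analysis, and one of the cases yields only the trivial bound 1. We give a short, self-contained proof that needs neither. In orthonormal coordinates the bad event is a fixed planar wedge, and its probability is bounded by a single Gaussian integral. At the same order of sparsity, the argument also covers the case that was left without a bound.

## 1 Introduction

In nearest neighbor search, a set of $n$ points in $\mathbb{R}^d$ is preprocessed so that the one closest to a query $q$ can be located without reading them all. Both hashing methods and tree methods often do this with random projections. For randomized partition trees (RP-trees), Dasgupta and Sinha [5] reduced the analysis to a question about three points, studied earlier by Kleinberg [7]. If $x$ is at least as close to $q$ as $y$ is, how often does the projection of $y$ land between those of $q$ and $x$? For a dense Gaussian direction, the probability is at most $\frac12\|q-x\|/\|q-y\|$.

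Dense directions are expensive to store. Building on the fast Johnson-Lindenstrauss transform [1] and its use in hashing [4], Sinha and Keivani [9] replaced them with sparse ones. Their Theorem 1 says that the three-point bound survives, up to a factor $1+\epsilon$ and an additive $\delta$, provided the angle at $q$ is not too small. Their proof estimates the covariance of the projections of $x-q$ and $y-q$ (Lemmas 5 and 6), computes the probability exactly as one of two arcsine expressions (Lemma 4), and then works out which expression applies. We know of no other published proof of that theorem. This paper contributes the following:

- We prove the theorem with no exact probability formula and no geometric case analysis. One displayed inequality, (4) below, replaces both Lemma 4 of [9] and the two cases of the main proof. The only auxiliary facts are two textbook scalar tail bounds, whose proofs are included.

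- The same proof gives a stronger statement. The angle condition is dropped, and with it the term $\eta(\epsilon)$ that counts exceptional points in Corollary 2 of [9].

The individual ingredients are known. The wedge picture is the one behind random hyperplane rounding and hashing [6, 3]. Our concentration step is the flatten-then-sample argument of Ailon and Chazelle [1], which also underlies Lemmas 5 and 6 of [9]. Applying it to an orthonormal basis is standard for subspace embeddings [11], and the preservation of angles under dimension reduction was studied by Magen [8]. Inequality (4) can also be read off the angular Gaussian density [12].

The closest recent work we know is Smola's study of one-bit estimators [10]. It describes a sparse Gaussian row by a $2\times2$ matrix near the identity, applies the exact dense identities to the distorted vectors, and observes that the sine of their angle changes by a factor near 1. We have seen only an excerpt of that preprint, and claim no priority for the $2\times2$ reduction or for relative accuracy of angles. Our proof never computes the distorted angle. In particular, it does not have to recover that angle from its sine, which is the step that produces the two branches in [9].

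Section 2 recalls the two kinds of tree and the theorem of [9]. Section 3 contains the proof, and Section 4 concludes.

## 2 Non-sparse and sparse RP-trees

### 2.1 Non-sparse RP-tree

Each internal node of an RP-tree projects its points onto a random Gaussian direction and splits them at a random fractile. A query is sent down to one leaf, which is then scanned. A split is likely to separate $q$ from its nearest neighbor only when many points project between them. List the data as $x_{(1)},\dots,x_{(n)}$, nearest to $q$ first. The expected fraction of such points is at most $\Phi_n/2$ [5, Theorem 3], where

$$\Phi_n=\frac1n\sum_{i=2}^n\frac{\|q-x_{(1)}\|}{\|q-x_{(i)}\|}.$$

### 2.2 Sparse RP-tree

Let $d\ge2$ and let $H$ be the normalized $d\times d$ Walsh-Hadamard matrix. We use only that $H$ is orthogonal with entries $\pm d^{-1/2}$. Take three independent random objects:

- a diagonal matrix $D$ of independent uniform signs;
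- a diagonal matrix $B$ of independent Bernoulli($p$) entries;
- a vector $U\sim N(0,I_d)$.

A node of the sparse RP-tree projects by the linear map

$$P(z)=U^\top BHDz,$$

and stores only the nonzero entries of $BU$, of which there are $pd$ on average.

Given $q,x,y$ with $\|q-x\|\le\|q-y\|$ and $y\ne q$, let $\mathcal{E}$ be the event that $P(y)$ lies between $P(q)$ and $P(x)$. We include the endpoints, so our bounds also hold for strict betweenness. Theorem 1 of [9] asserts that for $\epsilon,\delta\in(0,1)$ and

$$p=\min\left\{1,\ \Theta\!\left(\frac{(1+\epsilon)\log(nd/\delta)\log(1/\delta)}{\epsilon^2d}\right)\right\},\tag{1}$$

one has $\Pr(\mathcal{E})\le\frac12(1+\epsilon)\frac{\|q-x\|}{\|q-y\|}+\delta$ whenever

$$(x-q)^\top(y-q)\le(1-2\epsilon)\|q-x\|\,\|q-y\|.\tag{2}$$

When (2) fails, the stated bound is 1.

## 3 Analysis of the sparse projection

### 3.1 Proof sketch

We view the three points from $y$. The event $\mathcal{E}$ says that $P(q-y)$ and $P(x-y)$ do not have the same strict sign. In an orthonormal basis of the plane of the three points, $P$ is a random vector $W\in\mathbb{R}^2$. Then $\mathcal{E}$ says that $W$ lies in a fixed double wedge, whose opening $\theta$ is the angle at $y$.

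Given $B$ and $D$, the vector $W$ is Gaussian, and its covariance is very likely close to the identity. Its density is then at most $1+\epsilon$ times a rotation invariant probability density, which gives the wedge mass $\theta/\pi$.

The choice of basis matters. If $x$ and $y$ nearly coincide, small errors in the Gram matrix of $x-q$ and $y-q$ can change the angle at $y$ completely. This is why [9] needs condition (2). An orthonormal basis has no such degeneracy.

### 3.2 Proof of main result

The two standard tail bounds used below are stated and proved in Lemma 3, at the end of the section.

**Theorem 1.** *Let $q,x,y\in\mathbb{R}^d$ satisfy $x\neq y$ and $\|q-x\|\le\|q-y\|$, and let $\theta$ be the angle between $q-y$ and $x-y$. Let $\epsilon,\delta\in(0,1)$ and suppose that*

$$p\ \ge\ \min\left\{1,\ \frac{128\,\ln(8d/\delta)\ln(12/\delta)}{\epsilon^2d}\right\}.\tag{3}$$

*Then*

$$\Pr(\mathcal{E})\ \le\ (1+\epsilon)\frac{\theta}{\pi}+\delta\ \le\ \frac12(1+\epsilon)\frac{\|q-x\|}{\|q-y\|}+\delta .$$

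*Proof.* **The wedge.** Choose orthonormal vectors $e_1,e_2$ such that $q-y$ points along $e_1$ and $x-y$ points along $e_1\cos\theta+e_2\sin\theta$. Put $W=p^{-1/2}(P(e_1),P(e_2))$. The event $\mathcal{E}$ is $\{P(q-y)P(x-y)\le0\}$, which is

$$W_1\,(W_1\cos\theta+W_2\sin\theta)\le0 .$$

So $\mathcal{E}$ occurs exactly when $W$ lies in one of two fixed opposite sectors, each of angle $\theta$.

**The covariance.** The vectors $v_j=HDe_j$, $j=1,2$, are orthonormal. Given $B$ and $D$, the vector $W$ is therefore a centered Gaussian whose covariance $C$ satisfies

$$(C-I)_{jk}=\sum_{i=1}^d\Big(\frac{B_{ii}}p-1\Big)v_{ji}v_{ki}.$$

We claim that, with probability at least $1-\delta$, all these entries have absolute value at most $\epsilon/4$. They vanish if $p=1$, so let $p<1$ and put $L=2\ln(8d/\delta)/d$.

Each $v_{ji}$ is a sum of independent signs whose squared coefficients total $1/d$. By Lemma 3(a) and a union bound, all $2d$ numbers $v_{ji}^2$ are at most $L$, except with probability $4d\,e^{-dL/2}=\delta/2$.

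Fix such a $D$. The terms of the sum above are independent, centered, and at most $L/p$ in absolute value. Their variances total at most $p^{-1}\sum_i v_{ji}^2v_{ki}^2\le L/p$. By Lemma 3(b) and (3), the sum exceeds $\epsilon/4$ in absolute value with probability at most $2e^{-\epsilon^2p/(64L)}\le\delta/6$. There are three distinct entries, so the claim follows.

**The integral.** Fix $B$ and $D$ as in the claim. Since $C-I$ has Frobenius norm at most $\epsilon/2$, the eigenvalues $\lambda\le\Lambda$ of $C$ lie in $[1-\epsilon/2,\,1+\epsilon/2]$. The density of $W$ at $w$ is at most $e^{-\|w\|^2/(2\Lambda)}/(2\pi\sqrt{\lambda\Lambda})$. Integrating over the two sectors in polar coordinates gives

$$\Pr(\mathcal{E}\mid B,D)\ \le\ \frac{2\theta}{2\pi\sqrt{\lambda\Lambda}}\int_0^\infty e^{-t^2/(2\Lambda)}\,t\,dt\ =\ \frac\theta\pi\sqrt{\frac\Lambda\lambda}\ \le\ (1+\epsilon)\frac\theta\pi,\tag{4}$$

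because $\Lambda/\lambda\le(2+\epsilon)/(2-\epsilon)\le1+2\epsilon$. The remaining pairs $(B,D)$ contribute at most $\delta$. This proves the first inequality.

For the second, $\|q-x\|\le\|q-y\|$ forces $\theta\le\pi/2$ by the law of cosines, so $\theta/\pi\le\frac12\sin\theta$. Finally, $\|q-y\|\sin\theta$ is the distance from $q$ to the line through $x$ and $y$, which is at most $\|q-x\|$. ∎

**Recovering the theorem of [9].** Condition (2) was never used. The one configuration we excluded, $x=y$, violates (2), so [9] asserts only the bound 1 there.

The sparsity (3) has at most the order of (1), and does not involve $n$. We have not optimized the absolute constant, which (1) leaves unspecified. In this comparison, the factor $\log(1/\delta)$ inside $\Theta(\cdot)$ is read as $\log(8/\delta)$, the value used in Lemma 6 of [9]. The distinction matters only as $\delta\to1$, and the appendix shows that the literal reading holds there too.

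**Corollary 2.** *Let $q\in\mathbb{R}^d$, let $x_1,\dots,x_n\in\mathbb{R}^d$ be distinct, and let $p$ satisfy (3). Let $N$ be the number of indices $i\ge2$ for which $P(x_{(i)})$ lies between $P(q)$ and $P(x_{(1)})$. Then*

$$\mathbb{E}[N/n]\le\tfrac12(1+\epsilon)\Phi_n+\delta .$$

*Proof.* Apply Theorem 1 with $x=x_{(1)}$ and $y=x_{(i)}$, sum over $i\ge2$, and divide by $n$. ∎

Corollary 2 of [9] has a further additive term $\eta(\epsilon)$, the fraction of the data in an exceptional region near $x_{(1)}$. That term can therefore be deleted.

It remains to record the tail bounds. They are Hoeffding's inequality and a simple form of Bernstein's inequality; see, for example, [2].

**Lemma 3.** *Let $S=\sum_iX_i$ be a finite sum of independent random variables, and let $M>0$.*

*(a) If $X_i=\pm a_i$ with equal probabilities and $\sum_ia_i^2\le M$, then $\Pr(|S|\ge t)\le2e^{-t^2/(2M)}$ for $t>0$.*

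*(b) If $\mathbb{E}X_i=0$, $|X_i|\le M$ and $\sum_i\mathbb{E}X_i^2\le M$, then $\Pr(|S|\ge t)\le2e^{-t^2/(4M)}$ for $0<t\le2$.*

*Proof.* For $s>0$, Markov's inequality gives $\Pr(S\ge t)\le e^{-st}\prod_i\mathbb{E}e^{sX_i}$. In (a), take $s=t/M$. The product is at most $e^{s^2M/2}$, since $\cosh u\le e^{u^2/2}$. In (b), take $s=t/(2M)$, so that $|sX_i|\le1$. The product is at most $e^{s^2M}$, since $e^u\le1+u+u^2$ for $|u|\le1$. The same bounds apply to $-S$. ∎

## 4 Conclusion

The three-point bound for sparse RP-trees follows from one observation: on the plane of the three points, the sparse projection is, with high probability, conditionally a nearly isotropic Gaussian. Bounding its density treats all triangles at once. This removes the arcsine formula and the case analysis from the proof, and it removes the angle condition and the exceptional points from the conclusions.

## Appendix: the literal reading of (1) as $\delta\to1$

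This appendix is needed only if $\log(1/\delta)$ in (1) is allowed to tend to zero, a regime that the proof in [9] does not treat.

For $\delta\le39/40$ we have $\ln(12/\delta)=O(\ln(1/\delta))$, so Theorem 1 applies. It also applies if $p=1$. Otherwise $\gamma=1-\delta<1/40$, and (1) with a large enough constant gives $pd\ge40\gamma$. Scale so that $\|q-y\|=1$ and put $r=\|q-x\|$. We show that $\Pr(\mathcal{E})\le r/2+\delta$. This is trivial if $r\ge1/20$, so assume $r<1/20$.

Fix $B$ with $m\ge1$ nonzero entries, and let $Y=\frac dmP(y-q)^2$ and $X=\frac dmP(x-q)^2$. For a unit vector $e$, each $d\,(HDe)_i^2$ has mean 1 and second moment at most 3, and so does any average of these quantities. Conditioning on $D$ therefore gives $\mathbb{E}Y=1$, $\mathbb{E}Y^2\le9$ and $\mathbb{E}X=r^2$.

By Cauchy-Schwarz, $\frac34\le\mathbb{E}[Y\mathbf{1}_{Y>1/4}]\le3\Pr(Y>\frac14)^{1/2}$, so $\Pr(Y>\frac14)\ge\frac1{16}$. By Markov's inequality, $\Pr(X>\frac14)\le\frac1{100}$. Since $\mathcal{E}$ implies $Y\le X$, it fails with conditional probability at least $\frac1{16}-\frac1{100}>\frac1{20}$.

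Finally, $\Pr(B\ne0)\ge1-e^{-40\gamma}\ge20\gamma$. Hence $\Pr(\mathcal{E})\le1-\gamma=\delta$. ∎
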